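# Privately Answering Classification Queries: Tight Bounds for Subsample-and-Aggregate

Claude

*Autonomous unpublished manuscript*

## Abstract

Nandi and Bassily showed that $m$ i.i.d. classification queries for a class of VC dimension $d$ can be answered privately, with excess error $\alpha$, from about $d/\alpha^2+d\sqrt{m/\alpha}$ examples. For any number of queries, about $d/\alpha^2+d^{3/2}/\alpha$ examples suffice. Their algorithm relabels the sample and then lets teachers trained on disjoint blocks vote. We prove that both bounds are optimal, up to logarithmic factors, for algorithms of this kind. The block size, the teachers and the aggregation rule are arbitrary, provided the teachers' messages have total length subexponential in $d$.

More generally, we determine for every $m\ge1/\alpha$ the realizable sample complexity under the guarantee that voting provides, namely privacy of whole blocks. It is not monotone in $m$. With blocks of $s\ge d/\alpha$ examples, it grows as $s+\sqrt{sdm}$ until $m=d/\alpha$. The second term then *falls* as $1/\sqrt m$ before levelling off. The lower bound holds for unions of intervals, and the upper bound holds for every VC class. For long query sequences we also obtain tight bounds at every level of agnostic noise.

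## 1 Introduction

In private classification-query release, an algorithm holds $n$ labeled examples drawn i.i.d. from an unknown distribution. It must label $m$ public points from the same marginal, one at a time. The transcript must be differentially private. The fraction of wrong answers may exceed the best error in a class $\mathcal H$ of VC dimension $d$ by at most $\alpha$.

For constant $\epsilon$, Nandi and Bassily [NB19] obtain the bounds

$$
n=\tilde O\Big(\frac d{\alpha^2}+d\sqrt{\frac m\alpha}\Big)
\qquad\text{and}\qquad
n=\tilde O\Big(\frac d{\alpha^2}+\frac{d^{3/2}}\alpha\Big). \tag{1}
$$

Their first stage relabels the sample so that it becomes realizable. Their second stage is the algorithm of Bassily, Thakkar and Thakurta [BTT18], which splits the sample into blocks, trains one teacher per block, and privately aggregates the votes. To get the second bound they stop voting after roughly

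$$m_o:=d/\alpha$$

queries and publish a classifier, using those queries as public data [ABM19].

The term $d/\alpha^2$ is needed even without privacy. We ask whether better teachers, a better aggregator or a different block size can reduce the other terms. In every such variant, the second stage remains private when an entire block is replaced. We call this *block privacy*. It is user-level privacy with blocks as users, and it is the guarantee given by teacher ensembles such as PATE [PAE+17].

### Main results

In this summary $\epsilon$ is constant, logarithmic factors are omitted, and $s$ is the block size.

- **The dependence on the number of queries** (Theorem 5.1). Let $s\ge m_o$ and $m_1=m_o(\alpha s)^{1/3}$. In the realizable setting, the worst-case sample complexity under block privacy is

$$
s+\begin{cases}
\sqrt{sdm} & \text{if } 1/\alpha\le m\le m_o,\\
m_o\sqrt{sd/m} & \text{if } m_o\le m\le m_1,\\
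m_1 & \text{if } m\ge m_1.
\end{cases} \tag{2}
$$

  The lower bound assumes nothing about the algorithm except block privacy. At $s=m_o$, the first line is $d\sqrt{m/\alpha}$ and the maximum over $m$ is $d^{3/2}/\alpha$. These are the two privacy terms in (1). The hardest number of queries is the one at which [NB19] stop voting, and longer sequences are polynomially easier.

- **Optimality of relabel-then-vote** (Corollary 3.7). Smaller blocks do not help unless the teachers send exponentially many bits. Hence no voting algorithm, used as the realizable second stage, improves either bound in (1).

- **The agnostic setting** (Theorem 5.2). Suppose the approximation error is at most $\gamma$, and $m\gtrsim m_o+\gamma/\alpha^2$. For every $s\ge1$, the sample complexity under block privacy is

$$
s+\frac{d(\gamma+\alpha)}{\alpha^2}+m_o\sqrt{s\Big(\gamma+\frac dm\Big)}+m_1. \tag{3}
$$

  So having only $m$ queries costs as much as label noise of rate $d/m$. For constant $\gamma$ and $s\ge m_o$, (3) is at least $(d/\alpha)^{3/2}$, which exceeds (1) when $d\gg1/\alpha\gg1$. The relabeling stage therefore cannot be made block-private at the same sample size.

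**Techniques:** Fingerprinting arguments usually differentiate a likelihood in a hidden parameter. Two things obstruct this here. Noiseless labels make the likelihood singular, and the public queries leak information about the marginal. We reduce to algorithms that see only the order of the points, and choose a prior under which this order has an explicit law. An exact discrete identity then replaces differentiation. It measures how much private data must change for an endpoint of the target to move past a query.

For the falling part of (2), we run the exponential mechanism with a score defined by a minimum over $\mathcal H$. The minimizer always has small error, so the score fluctuates little when a block is resampled.

### Related work

The closest works are [NB19, BTT18]. Neither proves a lower bound that grows with $m$. The upper bound in the first line of (2) comes from the algorithm of [BTT18]. Fingerprinting codes give square-root lower bounds for aggregating *worst-case* vote vectors [BUV14], even vectors that nearly agree [PTU24]. They do not settle our question, where the designer chooses the teachers and the data are i.i.d. and realizable. Indeed, (2) shows that the square-root law fails beyond $m_o$. We know of no earlier lower bound for this problem that matches the privacy terms in (1).

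Ghazi et al. [GKK+23] convert example-level privacy to user-level privacy. Applied to [ABM19], their conversion gives the privacy term $m_o\sqrt s$, which is the constant-$\gamma$ case of (3). Our learner uses their stability test, which builds on [KL21]. Its score is a reweighted version of the score of Li, Wang and Ye [LWY25]. What we add is the variance bound that replaces $s$ by roughly $s(\gamma+d/m+d/n)$.

Replicability is closely tied to user-level privacy [BGH+23]. For replicable realizable learning of finite classes, Larsen et al. [LMPS26] obtain the exponent $3/2$ in $\log|\mathcal H|$ for an instance with a uniform marginal, and Zhang [Zha26] obtains the exponent $2$ with unknown marginals. These results concern releasing a hypothesis without queries.

**Other related works:** The single-query problem under example-level privacy [DF18, DF20] was settled up to logarithmic factors in [LWY25]. Naor et al. [NNSY23] and Yan [Yan26] answer very long sequences in stronger query models, at a higher power of $d$. Our use of Ramsey's theorem follows [ALMM19]. Appendix A adapts Shamir's hide-and-seek argument [Sha14], and Appendix B uses the score attack of [CWZ23].

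## 2 Preliminaries

**Notation:** We write $\mathrm{err}(h)$ and $\mathrm{dis}(h,h')$ for error and disagreement under the distribution $\mathcal D$, and use hats for their empirical versions. Let $\gamma_{\mathcal D}=\min_{h\in\mathcal H}\mathrm{err}(h)$. We make the usual measurability assumptions. We write $Y\approx_{\epsilon,\delta}Y'$ if $\Pr[Y\in O]\le e^\epsilon\Pr[Y'\in O]+\delta$ for all events $O$, and the same holds with $Y,Y'$ exchanged. The private sample consists of $k$ blocks $S_1,\dots,S_k$ of $s$ examples each, so $n=ks$.

**Definition 2.1.** Consider an algorithm that receives $S_1,\dots,S_k$ and answers $m$ queries online.

1. It is *$(\epsilon,\delta)$-block-private* if, for every query sequence, its answers $Y,Y'$ on two samples that differ in one block satisfy $Y\approx_{\epsilon,\delta}Y'$.
2. It is *$(\alpha,\beta)$-accurate at noise level $\gamma$* if the following holds whenever $\gamma_{\mathcal D}\le\gamma$. When the sample and the queries, with their hidden labels, are i.i.d. from $\mathcal D$, it makes at most $(\gamma_{\mathcal D}+\alpha)m$ mistakes with probability at least $1-\beta$.

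The realizable setting is $\gamma=0$. The model of [NB19] is $s=1$ with unrestricted noise.

### 2.1 Tools from previous work

**Lemma 2.2** (Private aggregation [BTT18]). Let $T\ge1$ and $k\ge C\epsilon^{-1}\sqrt{T\log(2/\delta)}\,\log(2mT/\beta\delta)$, where $C$ is an absolute constant. There is an online aggregator of $k$ classifiers that is $(\epsilon,\delta)$-private with respect to replacing one classifier and has the following property. If all but $T$ queries have a label supported by at least $3k/4$ classifiers, then with probability at least $1-\beta$ it returns that label on every such query.

**Lemma 2.3** (Relative uniform convergence; see [BBL05, Section 5.1]). Take an i.i.d. sample of size $t\ge2$, and let $\eta=C(d\ln t+L)/t$. With probability at least $1-e^{-L}$, every event $\{h(x)\ne y\}$ or $\{h(x)\ne h'(x)\}$, with $h,h'\in\mathcal H$, has probability $p$ and empirical frequency $\hat p$ satisfying
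$$|\hat p-p|\le\sqrt{\eta p}+\eta .$$
In particular, $\hat p\le2p+2\eta$ and $p\le2\hat p+3\eta$.

The next lemma is the standard soundness step of a tracing attack [DSS+15].

**Lemma 2.4.** Let $Y,Y'$ be the outputs of an $(\epsilon,\delta)$-private algorithm, with $\epsilon\le2$, on two random neighboring inputs. Suppose the second input is measurable with respect to a σ-field $\mathcal F$. Let $Z_1,\dots,Z_d$ be centered and pairwise uncorrelated given $\mathcal F$. Let $w_j$ be $\mathcal F$-measurable maps from outputs to $[-1,1]$. Assume the algorithm's coins are independent of all of these. Then
$$\mathbb E\sum_jZ_jw_j(Y)\le(4\epsilon+2\delta\sqrt d)\Big(\sum_j\mathbb EZ_j^2\Big)^{1/2}.$$

*Proof.* Let $f=\sum_jZ_jw_j$. Fix everything except the coins, integrate the privacy inequality over the level sets of $f_+$ and $f_-$, and then average. This gives
$$\mathbb Ef(Y)\le\mathbb Ef(Y')+(e^\epsilon-1)\,\mathbb E|f(Y')|+2\delta\,\mathbb E\sum_j|Z_j|.$$
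Given $\mathcal F$, the output $Y'$ is independent of $(Z_j)_j$. Hence $\mathbb Ef(Y')=0$ and $\mathbb Ef(Y')^2\le\sum_j\mathbb EZ_j^2$. Apply Cauchy–Schwarz to the last two terms. ∎

## 3 A Lower Bound for Block-Private Release of Classification Queries

Let $\mathcal I_d$ be the class of unions of at most $d$ intervals of $\mathbb R$. Its VC dimension is $2d$.

**Theorem 3.1.** There is an absolute constant $c>0$ such that the following holds. Let $\alpha,\beta\le c$, $\epsilon\le1$, $\delta\le\epsilon/\sqrt d$, $m\ge1/\alpha$ and $n\ge m_o/50$. Suppose $\mathcal A$ is $(\epsilon,\delta)$-block-private and $(\alpha,\beta)$-accurate for $\mathcal I_d$ in the realizable setting. Then
$$
n^2\,\min\{m+m_o,\,n\}\,\log\Big(2+\frac n{m_o}\Big)\ \ge\ \frac{c\,s\,d\,m_o\min\{m,m_o\}}{\epsilon^2}.
$$
This holds even if $\mathcal A$ sees all queries in advance.

### Overview

The hard instance has $d$ independent columns, each containing one cut where the label changes from 0 to 1. Accurate answers must correlate with the rank of the cut among the queries of its column (Lemma 3.3). We write this correlation as a sum of contributions of single blocks, each centered given the other blocks (Lemma 3.4). Lemma 2.4 then bounds each contribution.

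### 3.1 From samples to words: a generic reduction

Call an input *tie-free* if its $n+m$ points are distinct. Its *type* consists of the relative order of these indexed points and the $n$ private labels.

**Lemma 3.2.** There is an algorithm $\mathcal A_{\sf ord}$ on tie-free inputs whose output law depends only on the type. It is $(\epsilon,\delta)$-block-private. It is $(\alpha,\beta)$-accurate for every distribution that is uniform on a bounded interval and labeled by a member of $\mathcal I_d$.

*Proof.* Fix $\tau>0$. Color each $(n+m)$-subset of $\mathbb N$ by the table of output probabilities of $\mathcal A$ for all types placed on that subset, rounded down to multiples of $\tau$. There are finitely many colors, so Ramsey's theorem gives an infinite monochromatic set $M_\tau$. Let $\mathcal A_{\sf ord}$ be a limit point of the corresponding tables as $\tau\to0$.

Two neighboring inputs can be embedded together in $M_\tau$, preserving order. So privacy passes to the limit.

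For accuracy, divide the support into $R$ equal cells, and divide these further at the endpoints of the target. Map the pieces, in order, to points of $M_\tau$. The image distribution is realizable by $\mathcal I_d$. The map preserves all labels, and it preserves the type except with probability $(n+m)^2/R$. Let $R\to\infty$ and then $\tau\to0$. ∎

Put $k'=2k$. A *word* is a finite string over $\{\mathsf Q\}\cup([k']\times\{0,1\})$. It lists points from left to right: $\mathsf Q$ is a query, and $(i,y)$ is an example of block $i$ with label $y$. Define $\mathcal A_{\sf word}$ as follows.

1. List the blocks having at least $s$ letters, followed by $k$ dummy blocks placed to the right of the word and labeled 0.
2. Take the first $k$ blocks of the list, in random order. From each, take $s$ random letters in random order.
3. If the number of queries lies in $[m,2m]$, order them randomly. Run $\mathcal A_{\sf ord}$ on the first $m$ queries and again on the last $m$. Give each query its answer from the first run containing it.
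4. Otherwise answer 0 to every query.

Deleting all letters of one block replaces at most one selected block. Couple the random orders so that the replacement takes the vacated position. By composition, the outputs before and after the deletion are $(2\epsilon,2\delta)$-close.

### 3.2 The hard instance

Let $K$ be a large absolute constant. The constant $c$ is chosen after $K$. Set
$$W=\frac d{K\alpha},\qquad q=\frac{1.4\,m}W=\frac{1.4Km}{m_o},\qquad N=\frac{2Kn}W=\frac{2K^2n}{m_o}\ge4 .$$

Lay down $2d$ consecutive segments with independent $\mathrm{Exp}(1)$ lengths, labeled $0,1,0,1,\dots$. Follow them with a segment of length $W$ labeled 0. Let $\mathcal D$ be uniform on the union. Draw queries from a Poisson process of rate $q$, and each of the $k'$ blocks from an independent Poisson process of rate $N/k'$. Run $\mathcal A_{\sf word}$ on the resulting word.

Three things can go wrong with the sample sizes.

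- The first $2d$ segments have total length above $W/10$. By Markov's inequality this has probability at most $20K\alpha$.
- They do not, but the number of queries is outside $[m,2m]$. Its mean is then in $[1.4m,1.54m]$, so by Chebyshev's inequality this has probability at most $10/m\le10\alpha$.
- Fewer than $k$ blocks have $s$ letters. Each block has mean size at least $Ks$ and is short with probability at most $4/K$. So this has probability at most $8/K$.

Otherwise, given $\mathcal D$ and the counts, each run of $\mathcal A_{\sf ord}$ receives the type of an i.i.d. input. Therefore

$$\Pr[\mathcal A_{\sf word}\text{ makes more than }2\alpha m\text{ mistakes}]\le\beta':=2\beta+30K\alpha+8/K. \tag{4}$$

**Columns.** Column $j$ is the $j$-th pair of segments, and its *cut* is their common endpoint. The words of the columns and of the last segment are independent. Within a column, let $b$ be the number of queries and $J$ the number to the left of the cut. The queries and the cut divide the column into $b+2$ *gaps*.

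Read either segment outward from the cut. By memorylessness, each successive event is a private point, a query or the end of the segment, with probabilities proportional to $N$, $q$ and $1$. This has two consequences.

- $J$ and $b-J$ are independent geometric variables of mean $q$. Thus $\Pr[b]=(b+1)q^b/(1+q)^{b+2}$, and given $b$, the rank $J$ is uniform on $\{0,\dots,b\}$.
- Given $(b,J)$, the gaps are independent. Each holds $g$ private points with probability $(1-p)p^g$, where $p=N/(N+q+1)$. The block indices of these points are independent and uniform.

Let
$$b_0=\lceil q\rceil,\qquad \ell=\lceil(q+1)/N\rceil,\qquad d'=d\min\{q,1\}\ge1 .$$
Since $N\ge4$, we have $2\ell\le b_0+1$. Call a column *active* if $b_0\le b\le2b_0$.

If $q\le1$, then $\Pr[b=1]\ge q/4$. If $q>1$, each of the $b_0+1$ active values of $b$ has probability at least $e^{-4}/(1+q)$. In both cases $\Pr[b\ge1]\le\min\{2q,1\}$. So the number $D$ of active columns satisfies
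$$\mathbb ED\ge e^{-4}d',\qquad \mathbb ED^2\le6d'^2. \tag{5}$$

For an active column let $M=\ell\lfloor(b+1)/(2\ell)\rfloor\ge(b+1)/4$, and define on the integers
$$\phi(t)=\mathbf 1[0\le t<M]-\mathbf 1[M\le t<2M].$$
Let $\phi_j=\phi(J)$, and let $F_j$ be the fraction of the column's queries that are answered 1. For inactive columns set $\phi_j=F_j=0$.

Let $\mathcal F_i$ be generated by all pairs $(b,J)$, together with the words in all gaps and in the last segment after the letters of block $i$ are deleted. The theorem follows from two lemmas.

**Lemma 3.3** (Accuracy forces correlation). $\sum_j\mathbb E[\phi_jF_j]\ge d'/1000$.

*Proof.* Correct answers would give $F_j=1-J/b$, and for an active column
$$\mathbb E[\phi(J)(1-J/b)\mid b]=\frac{M^2}{b(b+1)}\ge\frac1{16}.$$
Each mistake changes $\sum_j\phi_jF_j$ by at most $1/b_0$. So $2\alpha m$ mistakes change it by at most $2\alpha m/b_0\le2d'/K$. On the failure event in (4), the change is at most $D$. By (5) and Cauchy–Schwarz,
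$$\sum_j\mathbb E[\phi_jF_j]\ge\Big(\frac{e^{-4}}{16}-\frac2K-\sqrt{6\beta'}\Big)d'.$$
Since $e^{-4}/16>1/1000$, it suffices to take $K$ large and then $c$ small. ∎

**Lemma 3.4** (Decomposition over blocks). There are random variables $Z_{ij}$, for $i\in[k']$ and $j\in[d]$, independent of the algorithm's coins, such that:

1. given $\mathcal F_i$, the variables $Z_{i1},\dots,Z_{id}$ are centered and independent;
2. $\sum_i\mathbb E[Z_{ij}F_j]=\mathbb E[\phi_jF_j]$ for every $j$;
3. $\sum_{i,j}\mathbb EZ_{ij}^2=O\big(d'N\min\{q+1,N\}\log N\big)$.

The construction uses *windows*, which are runs of $\ell$ consecutive gaps on one side of the cut. Let $A$ be the number of private points in a window, and $a_i$ the number from block $i$. Let $\pi$ be the law of $A$, and put
$$\bar\pi(A)=\sum_{A'\ge A}\pi(A'),\qquad \rho=\frac1{\pi(0)}=\Big(1+\frac N{q+1}\Big)^\ell .$$
With the convention $0/0=0$, define
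$$\zeta_i=\frac{a_i}A\cdot\frac{\bar\pi(A)}{\pi(A)}-\frac1{k'}\cdot\frac{\bar\pi(A+1)}{\pi(A)} .$$
The following claim is proved after the lemma.

**Claim 3.5.** Conditionally on $(b,J)$,
$$\sum_i\zeta_i=1-\rho\,\mathbf 1[A=0],\qquad \mathbb E[\zeta_i\mid\mathcal F_i]=0,\qquad \sum_i\mathbb E\zeta_i^2=O(\rho\log N).$$

*Proof of Lemma 3.4.* Set $Z_{ij}=0$ for inactive columns. For an active column let $v(t)=\sum_{r\ge0}\phi(t-r\ell)$, so that $\phi(t)=v(t)-v(t-\ell)$. Since $\ell$ divides $M$, the function $\phi$ sums to zero on each residue class modulo $\ell$. Hence $v(t)=0$ unless $0\le t\le b-\ell$. Also $|v|\le M/\ell\le2b_0/\ell$.

The *right window* runs from the cut to the $\ell$-th query on its right. The *left window* is defined symmetrically. Mark their quantities by $+$ and $-$, and set
$$Z_{ij}=v(J)\,\zeta_i^+-v(J-\ell)\,\zeta_i^- .$$
Each window exists whenever its coefficient is nonzero. Part 1 follows from the claim and the independence of the columns.

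For part 2, the claim gives
$$\sum_iZ_{ij}=\phi(J)-\rho\sum_{t=0}^{b-\ell}v(t)\Big(\mathbf 1[J=t,\,A^+=0]-\mathbf 1[J=t+\ell,\,A^-=0]\Big).$$
Given $b$, both events in the parentheses have probability $\pi(0)/(b+1)$. They also induce the same law on the word of the column. Under either event, that word consists of:

- $t+1$ independent gaps labeled 0, separated by queries;
- then $\ell$ consecutive queries;
- then $b-t-\ell+1$ independent gaps labeled 1, separated by queries.

The variable $F_j$ depends on column $j$ only through its word. So each parenthesis, multiplied by $F_j$, has expectation zero given $b$.

For part 3, the claim and (5) bound the sum by $O(d'(b_0/\ell)^2\rho\log N)$. If $\ell=1$, then $b_0\le q+1\le N$ and $\rho\le2N/(q+1)$, so $(b_0/\ell)^2\rho\le2N(q+1)$. If $\ell\ge2$, then $q+1>N$, $b_0/\ell\le N$ and $\rho\le e^2$. ∎

*Proof of Claim 3.5.* The first identity follows from $\bar\pi(A)-\bar\pi(A+1)=\pi(A)$ and $\bar\pi(0)=1$.

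The count vector $a$ has probability $\Pr[a]=\pi(A)\,A!\,(k')^{-A}/\prod_ia_i!$. Let
$$G(a)=\Pr[a]\cdot\frac{a_i}A\cdot\frac{\bar\pi(A)}{\pi(A)} .$$
Substitution shows that $\Pr[a]\,\zeta_i=G(a)-G(a+e_i)$, where $e_i$ is the $i$-th unit vector. The function $G$ vanishes at $a_i=0$ and tends to 0 as $a_i\to\infty$. So the sum over $a_i$ telescopes, and $\zeta_i$ is centered given the other counts.

Given $a$, all arrangements of the letters in the $\ell$ gaps are equally likely. After deleting block $i$, the arrangement is again uniform, whatever $a_i$ is. Thus $\mathcal F_i$ says nothing about $a_i$ beyond the other counts. This proves the second identity.

The ratio $\pi(A+1)/\pi(A)=p(A+\ell)/(A+1)$ is nonincreasing, so $\bar\pi(A)/\pi(A)\le\rho$. For $A\ge1$,
$$\zeta_i=\Big(\frac{a_i}A-\frac1{k'}\Big)\frac{\bar\pi(A)}{\pi(A)}+\frac1{k'},
\qquad\text{so}\qquad
\sum_i\mathbb E[\zeta_i^2\mid A]\le\frac{\rho\,\bar\pi(A)}{A\,\pi(A)}+1 .$$
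The case $A=0$ contributes at most $\pi(0)\rho^2=\rho$. Finally, $\sum_{A\ge1}\bar\pi(A)/A$ is the expected harmonic number of $A$, which is at most $1+\ln(1+\mathbb EA)$. Here $\mathbb EA=\ell N/(q+1)\le N$. Altogether, $\sum_i\mathbb E\zeta_i^2\le\rho\,(3+\ln(1+N))$. ∎

*Proof of Theorem 3.1.* For each $i$, apply Lemma 2.4 to $\mathcal A_{\sf word}$, taking as second input the word with block $i$ deleted. Together with Lemmas 3.3 and 3.4, this gives
$$\frac{d'}{1000}\le\sum_i\mathbb E\sum_jZ_{ij}F_j\le12\epsilon\sum_i\Big(\sum_j\mathbb EZ_{ij}^2\Big)^{1/2}\le12\epsilon\Big(2k\sum_{i,j}\mathbb EZ_{ij}^2\Big)^{1/2}.$$
Hence $kN\min\{q+1,N\}\log N=\Omega(d\min\{q,1\}/\epsilon^2)$. Substitute $k=n/s$, $N=\Theta(n/m_o)$ and $q=\Theta(m/m_o)$. ∎

### 3.3 Optimality of relabel-then-vote

A *voting algorithm with $B$-bit messages* maps each block to a $B$-bit string, and computes its answers from these strings. Both steps are arbitrary, and both may depend on all queries and on shared randomness. The second stage of [NB19] is such an algorithm, with $B=m$.

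Let $\mathcal C_d$ be the class of the $2^d$ coordinate functions on $\{0,1\}^{2^d}$. Its VC dimension is $d$. The next lemma is proved in Appendix A.

**Lemma 3.6.** Let $\alpha\le1/16$, $m\ge1/\alpha$ and $1\le kB\le2^{d/2}/100$. A voting algorithm that is $(\alpha,1/2)$-accurate for $\mathcal C_d$ in the realizable setting has $s>m_o/50$.

**Corollary 3.7.** There is a class of VC dimension $O(d)$ for which the following holds. Let $\alpha,\beta,\epsilon,\delta$ be as in Theorem 3.1, and let $1/\alpha\le m\le m_o$. Consider an $(\epsilon,\delta)$-block-private voting algorithm, of any block size, with $1\le kB\le2^{d/2}/100$. If it is $(\alpha,\beta)$-accurate in the realizable setting, then
$$n\sqrt{\log(2+n/m_o)}=\Omega\Big(\frac d\epsilon\sqrt{\frac m\alpha}\Big).$$
At $m=\lfloor m_o\rfloor$, the right side is $\Omega(d^{3/2}/\epsilon\alpha)$.

*Proof.* Take $\mathcal I_d\cup\mathcal C_d$ on the disjoint union of their domains, extending each hypothesis by zero. Lemma 3.6 gives $n\ge s>m_o/50$. Apply Theorem 3.1 with $\min\{m+m_o,n\}\le2m_o$. ∎

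An agnostic algorithm that preprocesses its sample in any way, and passes at most $n$ examples to such a realizable second stage, must therefore pay the privacy terms in (1).

## 4 Answering Long Query Sequences with Block Privacy

We now show that the cost falls beyond $m_o$. In this section, $\Lambda$ denotes a sufficiently large polylogarithmic function of $n/(\alpha\beta\delta)$.

**Theorem 4.1.** Let $\mathcal H$ have VC dimension $d$. Suppose that $m\ge\Lambda(m_o+\gamma/\alpha^2)$ and
$$n\ge\Lambda\left(s+\frac{d(\gamma+\alpha)}{\alpha^2}+m_o\sqrt{s\Big(\gamma+\frac dm+\frac dn\Big)}\right).$$
Then there is a $(1,\delta)$-block-private online algorithm that is $(\alpha,\beta)$-accurate at noise level $\gamma$.

The main component is a learner that uses $t\le n$ past queries as public data. Its parameters are
$$\kappa=\Big\lceil20\ln\frac8{\beta\delta}\Big\rceil,\quad r=2\kappa+1,\quad k_0=k-r,\quad \lambda=\frac{100}\alpha\Big(d\ln(t+1)+\ln\frac4\beta\Big).$$
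We assume $k\ge2r$. For $T\subseteq[k]$, let $S_T$ be the union of the blocks indexed by $T$.

> **Algorithm $\mathcal A_{\sf learn}$.** Input: blocks $S_1,\dots,S_k$ and a public sequence $P$ of $t$ points.
>
> 1. Let $\mathcal G\subseteq\mathcal H$ contain one hypothesis for each labeling of $P$ by $\mathcal H$.
> 2. For each $k_0$-subset $T\subseteq[k]$ and each $g\in\mathcal G$, let
> $$u_T(g)=\min_{h\in\mathcal H}\Big\{\widehat{\mathrm{err}}(h;S_T)+\tfrac18\widehat{\mathrm{dis}}(h,g;P)\Big\},\qquad \mu_T(g)\propto e^{-\lambda u_T(g)}.$$
> 3. Call $U\subseteq[k]$ *stable* if $\mu_T\approx_{1/10,\,\delta/20}\mu_{T'}$ for all $k_0$-subsets $T,T'\subseteq U$. Take a largest stable $U$, and let $\Delta=k-|U|$.
> 4. If $\Delta+\mathrm{Lap}(10)>\kappa/2$, output a fixed hypothesis. Otherwise let $T$ be the first $k_0$ elements of $U$, and output $g\sim\mu_T$.

**Lemma 4.2** (Privacy). For every $P$, the algorithm $\mathcal A_{\sf learn}$ is $(1,\delta)$-block-private.

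*Proof.* Let two samples differ in block $i$. Subsets of stable sets are stable, so the two values of $\Delta$ differ by at most 1. The test is therefore $(1/10,0)$-private.

If either value exceeds $\kappa$, both are at least $\kappa$. Each run then passes the test with probability at most $e^{-\kappa/20}\le\delta$.

Otherwise, the two chosen stable sets share at least $k-2\kappa-1=k_0$ indices other than $i$. Let $T''$ consist of $k_0$ of them. The distribution $\mu_{T''}$ is the same for both samples, and it is $(1/10,\delta/20)$-close to the distribution used in each run. So those two distributions are $(1/5,\delta/9)$-close. Compose this with the test. ∎

**Lemma 4.3** (Accuracy). Suppose $\gamma_{\mathcal D}\le\gamma$, $\Lambda m_o\le t\le n$, and
$$n\ge\Lambda\Big(s+d(\gamma+\alpha)/\alpha^2+m_o\sqrt{s(\gamma+d/t)}\Big).$$
On i.i.d. inputs, $\mathcal A_{\sf learn}$ outputs $g$ with $\mathrm{err}(g)\le\gamma_{\mathcal D}+\alpha$ with probability at least $1-\beta$.

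The proof uses a concentration claim, which we prove afterwards.

**Claim 4.4.** Suppose every $h\in\mathcal H'$ has $\mathrm{err}(h)\le\nu$, and let $\psi:\mathcal H'\to\mathbb R$ take finitely many values. For an i.i.d. sample of size $M$, let
$$Y=\min_{h\in\mathcal H'}\{\psi(h)+\text{number of mistakes of }h\text{ on the sample}\}.$$
Then $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{2\theta^2\nu M}$ for $|\theta|\le1$.

*Proof of Lemma 4.3.* Let $L=2r\ln k+\ln(100/\beta\delta)$ and $n_0=k_0s\ge n/2$. Let $h^*$ be optimal in $\mathcal H$. Except with probability $\beta/100$, Lemma 2.3 holds for $P$ and for all of the at most $k^r$ samples $S_T$. Call this event $\mathcal E$. A common value $\eta=O((d\ln n+L)/t)$ is valid for all these samples.

*The minimizers have small error.* Assume $\mathcal E$, and let $h$ attain $u_T(g)$ for an arbitrary $g$. Comparing $h$ with $h^*$ and using the triangle inequality,
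$$\widehat{\mathrm{err}}(h;S_T)\le\widehat{\mathrm{err}}(h^*;S_T)+\tfrac18\widehat{\mathrm{dis}}(h,h^*;P)\le2\gamma+2\eta+\tfrac14\big(\mathrm{err}(h)+\gamma+\eta\big).$$
Since $\mathrm{err}(h)\le2\,\widehat{\mathrm{err}}(h;S_T)+3\eta$, we get
$$\mathrm{err}(h)\le\nu:=9\gamma+15\eta .$$
Define $u'_T$ and $\mu'_T$ by restricting the minimum to $\mathcal H'=\{h:\mathrm{err}(h)\le\nu\}$. On $\mathcal E$ they equal $u_T$ and $\mu_T$.

*The whole sample is stable.* In this step we do not condition on $\mathcal E$. Fix $T,T'$, and condition on $P$ and $S_{T\cap T'}$. Then $n_0u'_T(g)$ is a function of at most $rs$ i.i.d. examples, of the form in Claim 4.4. Moreover, $u'_{T'}$ has the same conditional law as $u'_T$. Put
$$\bar\mu(g)\propto e^{-\lambda\mathbb Eu'_T(g)},\qquad \xi(g)=-\lambda\big(u'_T(g)-\mathbb Eu'_T(g)\big),$$
so that $\mu'_T=\bar\mu\,e^\xi/\mathbb E_{\bar\mu}e^\xi$.

Let $p=60L$. The assumption on $n$ gives $p\lambda\le n_0$ and $2(p\lambda/n_0)^2\nu rs\le1$. By the claim, $\mathbb Ee^{p|\xi(g)|}\le2e<6$ for each $g$. So, except with probability $6e^{-L}$,
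$$\mathbb E_{\bar\mu}\,e^{p|\xi|}\le e^L .$$

When this holds, Jensen's inequality gives $|\ln\mathbb E_{\bar\mu}e^\xi|\le1/60$. We also have
$$\mathbb E_{\bar\mu}\big[e^{|\xi|}\,\mathbf 1[|\xi|>1/30]\big]\le e^{L-(p-1)/30}=e^{-L+1/30}.$$
Thus the set $\{|\xi|>1/30\}$ has mass at most $2e^{-L}$ under both $\bar\mu$ and $\mu'_T$. Outside it, their ratio lies in $[e^{-1/20},e^{1/20}]$.

The same argument applies to $T'$, with the same $\bar\mu$. Hence $\mu'_T\approx_{1/10,\,5e^{-L}}\mu'_{T'}$, and $5e^{-L}\le\delta/20$. A union bound over the at most $k^{2r}$ ordered pairs shows that $\mathcal E$ holds and $\Delta=0$, except with probability $\beta/10$. In that case the test fails with probability at most $\beta/16$.

*The output is accurate.* The representative of $h^*$ in $\mathcal G$ has score at most $\widehat{\mathrm{err}}(h^*;S_T)$. By Sauer's lemma, $|\mathcal G|\le(t+1)^d$. So, except with probability $\beta/4$, the output satisfies
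$$u_T(g)\le\widehat{\mathrm{err}}(h^*;S_T)+\alpha/100 .$$
Since $n_0\ge\Lambda d(\gamma+\alpha)/(2\alpha^2)$, Lemma 2.3 for $S_T$ gives, for all $h$,
$$\widehat{\mathrm{err}}(h^*;S_T)\le\gamma_{\mathcal D}+\frac\alpha{100},\qquad
\widehat{\mathrm{err}}(h;S_T)\ge\gamma_{\mathcal D}+\frac{\mathrm{err}(h)-\gamma_{\mathcal D}}2-\frac\alpha{100}.$$
The $h$ attaining $u_T(g)$ therefore satisfies
$$\tfrac12(\mathrm{err}(h)-\gamma_{\mathcal D})+\tfrac18\widehat{\mathrm{dis}}(h,g;P)\le0.03\alpha .$$
Consequently,
$$\mathrm{err}(g)\le\mathrm{err}(h)+2\,\widehat{\mathrm{dis}}(h,g;P)+3\eta\le\gamma_{\mathcal D}+0.48\alpha+3\eta\le\gamma_{\mathcal D}+\alpha. \qquad∎$$

*Proof of Claim 4.4.* Let $Y_i$ be the value after resampling example $i$, and let $h$ attain $Y$. Then $(Y_i-Y)_+$ is at most the indicator that $h$ errs on the new example. Given the original sample, this indicator has mean at most $\nu$.

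The symmetrized modified logarithmic Sobolev inequality [BLM13, Theorem 6.15] states that, for all real $\theta$,
$$\mathrm{Ent}(e^{\theta Y})\le\sum_i\mathbb E\big[e^{\theta Y}\,\tau(\theta(Y_i-Y)_+)\big],\qquad\text{where }\tau(x)=x(e^x-1).$$
On $[-1,1]$ we have $\tau(x)\le2x^2$. So $\mathrm{Ent}(e^{\theta Y})\le2\theta^2\nu M\,\mathbb Ee^{\theta Y}$ for $|\theta|\le1$. Equivalently, the derivative of $\theta^{-1}\ln\mathbb Ee^{\theta(Y-\mathbb EY)}$ is at most $2\nu M$. Integrate from 0. ∎

*Proof of Theorem 4.1.* Let $R=\lceil\log_2(4/\alpha)\rceil$, $t_i=\lfloor m/2^i\rfloor$ and $\alpha_i=2^i\alpha/(16R)$. Form $R$ disjoint groups of blocks, each with $n'=s\lfloor k/R\rfloor$ examples.

Answer 0 to the first $t_R\le\alpha m/4$ queries. For $i=R,\dots,1$, run $\mathcal A_{\sf learn}$ after query $t_i$. Use group $i$, the first $\min\{t_i,n'\}$ queries, accuracy $\alpha_i$ and failure probability $\beta/(2R)$. Its output answers queries $t_i+1,\dots,t_{i-1}$. Each block enters at most one call, so privacy follows from Lemma 4.2.

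We have $\alpha_i\ge\alpha/(8R)$ and $\alpha_it_i\ge\alpha m/(32R)$. Hence $\alpha_i^2t_i\ge\alpha^2m/(256R^2)$. After enlarging $\Lambda$, these inequalities give the hypotheses of Lemma 4.3 for every call.

If call $i$ succeeds, the number of mistakes in its phase is conditionally binomial. Its mean is at most
$$(\gamma_{\mathcal D}+\alpha_i)(t_{i-1}-t_i)\le\gamma_{\mathcal D}(t_{i-1}-t_i)+\frac{\alpha m}{8R}.$$
Since $m\ge\Lambda(\gamma+\alpha)/\alpha^2$, Bernstein's inequality bounds the deviation by $\alpha m/(2R)$, except with probability $\beta/(2R)$. So with probability at least $1-\beta$, the total number of mistakes is at most $\gamma_{\mathcal D}m+(\frac14+\frac18+\frac12)\alpha m$. ∎

## 5 The Sample Complexity for Any Number of Queries

Fix $\epsilon=1$ and a sufficiently small constant $\beta$. Let $d\ge2$, let $\alpha$ be below a sufficiently small constant, and let $0<\delta\le1/\sqrt d$. Let $n^*(\gamma)$ be the least sample size of a block-private algorithm that is accurate at noise level $\gamma$, maximized over classes of VC dimension at most $d$. Here $\tilde\Theta$ and $\Lambda$ stand for factors polylogarithmic in $d,s,1/\alpha,1/\delta$. They do not depend on $m$.

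**Theorem 5.1.** If $s\ge m_o$ and $m\ge1/\alpha$, then $n^*(0)$ is $\tilde\Theta$ of the expression (2).

*Proof.* For the lower bound, at least one block is needed, so $n\ge s$. Apply Theorem 3.1 to $\mathcal I_{\lfloor d/2\rfloor}$. For $m\le m_o$ it gives $n^2=\tilde\Omega(sdm)$. For $m\ge m_o$ it gives both $n^2=\tilde\Omega(sdm_o^2/m)$ and $n^3=\tilde\Omega(sdm_o^2)=\tilde\Omega(m_1^3)$.

For $m\ge\Lambda m_o$, the upper bound is Theorem 4.1 with $\gamma=0$. Its condition involving $d/n$ holds once $n$ exceeds $m_1$ by a polylogarithmic factor.

For $m<\Lambda m_o$ we use voting. Give each teacher $O(\log s)$ blocks, so that empirical risk minimization has expected error at most $\beta d/(8s)$. On a given query, more than a quarter of the teachers err with probability at most $\beta d/(2s)$. So, except with probability $\beta/2$, there are at most $md/s\le\alpha m$ such queries. Lemma 2.2 with $T=\lceil md/s\rceil$ and failure probability $\beta/2$ gives $n=\tilde O(s+\sqrt{sdm})$. This matches (2) throughout the range. ∎

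**Theorem 5.2.** If $s\ge1$, $0\le\gamma\le1/2$ and $m\ge\Lambda(m_o+\gamma/\alpha^2)$, then $n^*(\gamma)$ is $\tilde\Theta$ of the expression (3).

The terms involving $\gamma$ come from the next lemma, proved in Appendix B.

**Lemma 5.3.** Let $\alpha,\beta$ be below a sufficiently small constant. Let $\epsilon\le1$, $\delta\le\epsilon/\sqrt d$, $0<\gamma\le1/2$ and $m\ge m_o+\gamma/\alpha^2$. An $(\epsilon,\delta)$-block-private algorithm that is $(\alpha,\beta)$-accurate for $\mathcal I_d$ at noise level $\gamma$ has
$$n=\Omega\big(d\gamma/\alpha^2+m_o\sqrt{s\gamma}/\epsilon\big).$$

*Proof of Theorem 5.2.* The upper bound is Theorem 4.1. For the lower bound we use $\mathcal I_d$; halving $d$ affects only constants.

The usual argument gives $n=\Omega(m_o)$. Give each of $d$ points mass $K\alpha/d$ and a random label, and put the remaining mass on a point labeled 0. If $n\le m_o/(2K)$, each of the $d$ points is unseen with probability at least $1/2$. The expected number of mistakes on them is then at least $K\alpha m/4$. Accuracy and Cauchy–Schwarz bound it by $\alpha m+\sqrt{2\beta}K\alpha m$, a contradiction for large $K$ and small $\beta$.

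By adding unused blocks we may thus assume $n\ge m_o/50$, at the cost of a constant factor. Theorem 3.1 gives the terms $m_o\sqrt{sd/m}$ and $m_1$ as before. Lemma 5.3 and $n\ge s$ give the rest. ∎

**Remark.** These lower bounds concern block privacy. They do not show that (1) is necessary for arbitrary algorithms with example-level privacy. We have matched the dependence on $\epsilon$ only for the term $\sqrt{sdm}$, and we have not determined the agnostic complexity for $m<m_o$. The algorithm $\mathcal A_{\sf learn}$ is not computationally efficient.

## Appendix A: Proof of Lemma 3.6

Each point is *live* with probability $16\alpha$. A live point is uniform in $\{0,1\}^{2^d}$, and any other point is the zero vector, labeled 0. Under $P_a$, labels are given by coordinate $a$. Under the reference law $P_*$, live private points receive independent fair labels.

Condition on the queries, the algorithm's coins, and which private points are live. These have the same law under every $P_a$ and under $P_*$, and given them the blocks are independent.

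Consider a block with $t$ live points and message $M$. Let $E_a$ be the event that coordinate $a$ agrees with all $t$ labels. Under $P_*$, these events are independent and have probability $2^{-t}$. Conditioning on $E_a$ gives the block's law under $P_a$. Therefore
$$\sum_a2^{-t}\,\mathrm{KL}(P_a^M\,\|\,P_*^M)\le\sum_aI(\mathbf 1_{E_a};M)\le H(M)\le B .$$

Sum over the blocks, and average over a uniform $a$ and the conditioning. If $s\le m_o/50$, the average divergence of the aggregator's view is at most
$$kB\,2^{-d}(1+16\alpha)^s\le kB\,2^{-d}e^{0.32d}\le1/100 .$$
By Pinsker's inequality, replacing $P_a$ by $P_*$ changes the average probability of making at most $\alpha m$ mistakes relative to $a$ by less than $0.08$.

Let $\sigma$ be that probability under $P_*$, where the answers are independent of $a$. By Jensen's inequality, the same answers succeed for two independent indices $a,a'$ with probability at least $\sigma^2$. In that event, $a$ and $a'$ disagree on at most $2\alpha m$ queries. For $a\ne a'$ the number of disagreements is $\mathrm{Bin}(m,8\alpha)$, so a Chernoff bound gives
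$$\sigma^2\le2^{-d}+e^{-9\alpha m/4}<0.11 .$$
The true average success probability is thus below $0.34+0.08<1/2$, a contradiction. ∎

## Appendix B: Proof of Lemma 5.3

**The instance.** For a large constant $K$, set
$$\mu=\max\{\gamma,K\alpha\},\qquad a=K\alpha/\mu,\qquad w=\gamma/(4\mu)\le1/4 .$$
Spread mass $\mu/d$ uniformly on each of $d$ disjoint copies of $[0,1]$, and put the remaining mass on a point labeled 0. Draw $\theta_1,\dots,\theta_d$ independently and uniformly from $[1/4,3/4]$. On copy $j$, let
$$\Pr[y=1\mid x]=\tfrac12\Big(1+a\,\omega\Big(\frac{x-\theta_j}w\Big)\Big),$$
where $\omega(u)=\sin(\pi u/2)$ for $|u|\le1$ and $\omega(u)=\mathrm{sign}(u)$ otherwise.

The Bayes classifier $h_\theta$ lies in $\mathcal I_d$. If $\mu=\gamma$, its error is at most $\gamma/2$. Otherwise $a=1$, and its error is at most $\mu w=\gamma/4$. The queries are independent of $\theta$.

The scores $\sigma_j(x,y)=\partial_{\theta_j}\ln\Pr[y\mid x]$ are centered and have disjoint supports. On $[-1,1]$ we have $\omega'^2=(\pi/2)^2(1-\omega^2)$. So for every $\theta$,
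$$\mathbb E\sigma_j^2=\frac\mu d\int_{|x-\theta_j|<w}\frac{a^2\omega'^2}{w^2(1-a^2\omega^2)}\,dx\le\frac{5\mu a^2}{wd}=\frac{20K^2\alpha^2}{\gamma d}=:I .$$

**Accuracy.** For an answer vector $\hat y$, define the excess loss on copy $j$ by
$$X_j(\theta_j,\hat y)=\frac am\sum_{\text{queries }x\text{ in copy }j}\Big|\omega\Big(\frac{x-\theta_j}w\Big)\Big|\,\mathbf 1[\hat y_x\ne h_\theta(x)].$$
Let $U_j$ be $a/m$ times the number of queries in copy $j$. Then $0\le X_j\le U_j$. Since $m\mu\ge d$, we have $\mathbb EU_j^2\le2(K\alpha/d)^2$.

The fraction of mistakes equals $\gamma_{\mathcal D}+\sum_jX_j$ plus two centered terms. One is the fluctuation of the hidden labels, given $\theta$, the queries and the answers. The other is the fluctuation of the average Bayes error of the queries. Each has variance at most $\mu/(4m)\le K\alpha^2/4$. Accuracy, with Cauchy–Schwarz on the failure event, gives
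$$\mathbb E\sum_jX_j\le\alpha+\sqrt K\alpha+\sqrt{2\beta}\,K\alpha .$$

Let $\bar X_j(\hat y)$ be the average of $X_j(u,\hat y)$ over a uniform $u\in[1/4,3/4]$. Take a query $x\in[3/8,5/8]$ and either answer to it. With probability at least $1/8$, the point $u$ lies at distance at least $1/16$ from $x$, on the side that makes this answer wrong. In that case $|\omega|>1/3$. Hence $\mathbb E\sum_j\bar X_j\ge K\alpha/96$. For large $K$ and small $\beta$, it follows that
$$\mathbb E\sum_j(\bar X_j-X_j)\ge K\alpha/100 .$$

**Integration by parts.** Let
$$V_j(\theta_j,\hat y)=\int_{1/4}^{\theta_j}\big(X_j(u,\hat y)-\bar X_j(\hat y)\big)\,du .$$
It vanishes at both ends of $[1/4,3/4]$, and $|V_j|\le U_j$. The likelihood of the private labels is continuously differentiable in $\theta_j$, and its derivative is zero wherever it vanishes. Integrating by parts in $\theta_j$ gives
$$\frac{K\alpha}{100}\le\sum_j\mathbb E[\bar X_j-X_j]=\sum_j\mathbb E\Big[V_j\sum_{i=1}^k\sum_{z\in S_i}\sigma_j(z)\Big]. \tag{6}$$

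By Cauchy–Schwarz, the right side of (6) is at most $K\alpha\sqrt{2nI}$. Hence $n=\Omega(1/I)=\Omega(d\gamma/\alpha^2)$.

For the other term, apply Lemma 2.4 to each block $i$. Let $\mathcal F$ be generated by $\theta$, the queries and the other blocks, and form the second input by replacing $S_i$ with a fixed block. Take $Z_j=U_j\sum_{z\in S_i}\sigma_j(z)$ and $w_j=V_j/U_j$, with $0/0=0$. The right side of (6) is then at most $6\epsilon k\,K\alpha\sqrt{2sI/d}$. So $k=\Omega\big(\epsilon^{-1}\sqrt{d/(sI)}\big)$, which gives $n=ks=\Omega(m_o\sqrt{s\gamma}/\epsilon)$. ∎
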